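# Stabilizing a homogeneous Vlasov–Poisson plasma against small perturbations by an arbitrarily weak magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Vlasov–Poisson system on the three-dimensional torus for finitely many species whose charge-to-mass ratios have distinct moduli. The only control is an external magnetic field, and the electric field induced by its time variation is neglected. We prove that every smooth, positive, superexponentially decaying homogeneous equilibrium, stable or not, can be stabilized by a divergence-free magnetic field of arbitrarily small Lipschitz norm. The field consists of a prescribed, spatially uniform part and a linear feedback on finitely many Fourier modes of the charge density. All perturbations that are sufficiently small in a weighted Sobolev space of order 20 then undergo nonlinear Landau damping. This includes two-stream equilibria, which have growing modes that no magnetic field can influence in the linearized system. If the equilibrium is stable in at least one velocity direction, we also obtain damping around the rotating equilibrium without any feedback, by a uniform alternating field that need not be small.

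**Key words.** Vlasov–Poisson system, multi-species plasma, magnetic control, two-stream instability, Landau damping, plasma echoes.

**AMS subject classifications.** 35Q83, 35B40, 93D15, 93C20, 82D10.

## 1. Introduction

A hot plasma that contains particle beams is often unstable: small fluctuations of the charge density grow until the velocity distribution is destroyed. Since plasmas are usually steered by magnetic fields, it is natural to ask whether such a field can suppress these instabilities. This is not obvious, because a magnetic field does no work on the particles.

We consider species $\alpha=1,\dots,S$ with charges $e_\alpha$ and charge-to-mass ratios $\kappa_\alpha$. Their distribution functions $f^\alpha(t,x,v)$, with $x\in\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ and $v\in\mathbb R^3$, solve

$$\partial_tf^\alpha+v\cdot\partial_xf^\alpha+\kappa_\alpha(E_f+v\times B)\cdot\partial_vf^\alpha=0,\qquad f^\alpha|_{t=0}=\mathring f^\alpha. \tag{1.1}$$

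Here,

$$\rho_f=\sum_\alpha e_\alpha\int f^\alpha\,dv,\qquad E_f=-\partial_x(-\Delta_x)^{-1}(\rho_f-\bar\rho),$$

where $\bar\rho$ is the spatial mean of $\rho_f$, and $B=B(t,x)$ is the control. For $S=2$ this is the periodic version of the model of Bartsch, Knopf, Scheurer & Weber [2]. For $S=1$ it describes electrons in a static ion background. As in [2], the electric field induced by $\partial_tB$ is not part of the model. Every tuple $\mu=(\mu^\alpha(v))$ is an equilibrium for $B=0$.

The uncontrolled system has been studied extensively. Its linear stability is governed by the criterion of Penrose [21], and the nonlinear instability of double-humped equilibria was shown by Guo & Strauss [12]. Near stable equilibria, nonlinear Landau damping was established by Mouhot & Villani [20] and by Bedrossian, Masmoudi & Mouhot [5] for analytic and Gevrey perturbations. In Sobolev spaces, cascades of plasma echoes obstruct these results, see Bedrossian [4] and Luo [19]. Damping in finite regularity is known when the cascades are removed, for instance by an interaction with finitely many modes [10], by dispersion [6], or by collisions [3].

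Optimal magnetic control on finite time intervals was investigated by Knopf [15] and Knopf & Weber [16], and numerically in [1, 2]. The controllability results of Glass & Han-Kwan [11] use particle sources. The suppression of instabilities has mostly been approached by external electric fields, through optimization, linear analysis or cancellation of the self-consistent field [8, 9, 18, 22]. For the Vlasov–Maxwell system, Lu & Wang [17] argue that magnetic actuation alone is generally insufficient, and therefore combine it with an electric control. We are not aware of a result on the nonlinear stabilization of an unstable equilibrium of (1.1) for all times by magnetic control alone.

In [2], Landau damping and the two-stream instability are the two uncontrolled test cases. In the present work, we show that the control of [2] can turn the second behavior into the first. Let the numbers $|\kappa_\alpha|$ be distinct, and let $\mu$ be smooth and superexponentially decaying. Suppose that $\mu$ is not radial or that it is Penrose stable. Every positive $\mu$ has one of these two properties. Our main result, Theorem 4.2, provides for each $\delta>0$ a control law such that

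$$\|B\|_{W^{1,\infty}}+\sup_{t\ge0}\|f(t)-\mu\|_{L^\infty}\le\delta,\qquad \|E_f(t)\|_{L^\infty}\le C\varepsilon(1+t)^{3-N}$$

for all perturbations of sufficiently small size $\varepsilon$ in a weighted space $H^N$ with $N\ge20$. The permitted size depends on $\mu$, $N$ and $\delta$. The law uses measurements of finitely many Fourier modes of $\rho_f$. If $\mu$ is stable in one velocity direction, Theorem 4.4 dispenses with measurements, at the price of a field that need not be small.

The proof rests on two observations. First, if a uniform field slightly wiggles a non-radial equilibrium, then a non-uniform magnetic field can imitate an electric force to first order in the perturbation. We use this to cancel the self-consistent force on the low modes. The use of a periodic reference trajectory goes back to the return method of Coron [7], and our argument is a saturation argument in the spirit of Jurdjevic & Kupka [14]. Second, a uniform field of size $\nu(1+t)^{-3/2}$ bends the directions of phase mixing enough to remove all large echoes. The nonlinear estimates then follow the scheme of [5, 6, 10]. The role of collinear wave vectors for echoes was already exploited in [6].

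Section 2 collects notation and basic facts. In Section 3, we introduce a class of control laws for which linear stability implies nonlinear damping. In Section 4, we construct linearly stable laws in this class.

## 2. Notation and preliminaries

We write $\langle v\rangle=(1+|v|^2)^{1/2}$, and $[c]$ denotes the matrix with $[c]v=v\times c$. Fourier coefficients in $x$ are indicated by a subscript $k\in\mathbb Z^3$, and $\rho_k$ are those of $\rho_f$. The Fourier transform in velocity is $\hat\varphi(\xi)=\int\varphi(v)e^{-i\xi\cdot v}dv$. For tuples $g=(g^\alpha)$ we set

$$\|g\|_{n,a}^2=\sum_\alpha\sum_{|\iota|\le n}\iint e^{2a\langle v\rangle}|\partial_{x,v}^\iota g^\alpha|^2\,dx\,dv .$$

The following is assumed throughout.

**Assumption 2.1.** We have $e_\alpha\kappa_\alpha>0$, and the numbers $|\kappa_\alpha|$ are pairwise distinct. Each $\mu^\alpha\ge0$ is smooth and not identically zero, and it decays faster than any exponential together with all its derivatives. An integer $N\ge20$ is fixed.

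We put $\bar\mu=\sum_\alpha e_\alpha\kappa_\alpha\mu^\alpha$ and $\Psi^\alpha(\xi)=e_\alpha\kappa_\alpha\,\xi\,\hat\mu^\alpha(\xi)$. For a unit vector $n$, let

$$\mathcal D(n,q,\lambda)=1+q\int_0^\infty e^{-\lambda t}\,t\,\hat{\bar\mu}(tn)\,dt .$$

We call $\mu$ *Penrose stable* if $\mathcal D(k/|k|,|k|^{-2},\lambda)\ne0$ for all $k\neq0$ and $\operatorname{Re}\lambda\ge0$. We call it *stable in the direction $n$* if $\mathcal D(n,q,\lambda)\ne0$ for all $q\in[0,1]$ and $\operatorname{Re}\lambda\ge0$. Since $\mathcal D\to1$ as $|\lambda|\to\infty$, the set of such directions is open. We recall a classical criterion [21].

**Lemma 2.2.** *Let $M(p)$ be the integral of $\bar\mu$ over the plane $n\cdot v=p$. If there is $p_0$ with $(p-p_0)M'(p)<0$ for all $p\ne p_0$, then $\mu$ is stable in the direction $n$. In particular, $\mu$ is Penrose stable if $\bar\mu$ is radial and positive.*

*Proof.* With $z=i\lambda$ we have $\mathcal D=1-q\int M'(p)(p-z)^{-1}dp$, understood as a boundary value for real $z$. Suppose that $\mathcal D=0$. If $\operatorname{Im}z>0$, the imaginary part gives $\int M'|p-z|^{-2}dp=0$. The real part then gives $1=q\int(p-p_0)M'|p-z|^{-2}dp\le0$, which is absurd. If $z$ is real, the imaginary part gives $M'(z)=0$, so that $z=p_0$ and $\mathcal D\ge1$, again a contradiction. For radial $\bar\mu$ we have $M'(p)=-2\pi p\,\bar\mu(pn)$, which yields the last claim. ∎

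A causal operator $\mathcal K$ on functions of $t\ge0$ is called *stable* if

$$\|r\|_{L^2(0,T)}\le C\|r+\mathcal Kr\|_{L^2(0,T)}\quad\text{for all }r\text{ and all }T>0 .$$

Stability persists under causal perturbations of small norm. Suppose that $G\in L^1(0,\infty)$ and that its Laplace transform avoids $-1$ on $\operatorname{Re}\lambda\ge0$. By the Paley–Wiener theorem, $1+G*$ then has an inverse $1+G_1*$ with $G_1\in L^1(0,\infty)$, so $G*$ is stable. We will also use Schur's test: the squared $L^2$ norm of an integral operator is at most the product of the suprema of the row and column integrals of the modulus of its kernel.

## 3. Analysis of the controlled system

### 3.1. The set of admissible controls

A *control law* consists of the following data:

- a period $\tau\in(0,1)$ and a unit vector $b$;
- smooth $\tau$-periodic functions $B_{\rm p}:\mathbb R\to\mathbb R^3$ and $\chi:\mathbb R\to[0,\infty)$, where $\chi$ has mean one;
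- functions $\beta_k\in C_c^\infty((0,\tau^2);\mathbb C^3)$, $k\ne0$, with $k\cdot\beta_k=0$ and $\beta_{-k}=\overline{\beta_k}$, only finitely many of which are non-zero.

For a parameter $\nu\ge0$, it defines the real, divergence-free field

$$B(t,x)=B_{\rm p}(t)+\nu\chi(t)(1+t)^{-3/2}\,b+\sum_{k\ne0}B_k(t)e^{ik\cdot x}, \tag{3.1}$$

$$B_k(t)=\sum_{j\ge1}\beta_k(t-j\tau)\int_{I_j}\rho_k(s)\,ds,\qquad I_j=[(j-1)\tau+\tau^2,\,j\tau]. \tag{3.2}$$

Let $P^\alpha(t)\in SO(3)$ solve $\dot P^\alpha=\kappa_\alpha[B_{\rm p}]P^\alpha$ with $P^\alpha(0)=I$.

**Definition 3.1.** The control law is *admissible* if the following holds for every $\alpha$.

1. $P^\alpha$ is $\tau$-periodic, and $P^\alpha(t)b=b$ whenever $\chi(t)\ne0$.
2. The mean $A_\alpha$ of $(P^\alpha)^T$ is invertible, and $|b\times A_\alpha m|\ge c_0/|m|$ for some $c_0>0$ and all $m\in\mathbb Z^3\setminus\{0\}$.

For given invertible matrices $A_\alpha$, the last inequality holds for almost every $b$. Indeed, the unit vectors violating it for one $m$ form a set of measure $O(c_0^2|m|^{-4})$, and these measures are summable.

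In the rest of this section, an admissible law is fixed. Constants may depend on this law and on the data in Assumption 2.1, but not on $\nu$. We define

$$\theta(t)=\nu\int_0^t\frac{\chi(s)\,ds}{(1+s)^{3/2}},\qquad Q^\alpha=e^{\kappa_\alpha\theta[b]},\qquad R^\alpha=P^\alpha Q^\alpha,$$

$$\gamma^\alpha(t)=\int_0^tR^\alpha(s)\,ds,\qquad \eta_k^\alpha=(\gamma^\alpha)^Tk .$$

By the first condition, $\dot R^\alpha=\kappa_\alpha[B_{\rm p}+\dot\theta b]R^\alpha$. Thus $(x+\gamma^\alpha w,R^\alpha w)$ are the trajectories in the uniform part of (3.1). We omit the index $\alpha$ when a single species is considered.

### 3.2. Absence of large echoes

**Lemma 3.2 (Phase mixing).** *There is $\nu_0\in(0,1]$ such that for $0\le\nu\le\nu_0$, $k\ne0$, $0\le s\le t$ and $\xi\in\mathbb R^3$,*

$$c|k|(t-s)-C|k|\le|\eta_k(t)-\eta_k(s)|\le|k|(t-s), \tag{3.3}$$

$$\int_0^\infty\frac{dt}{(1+|\eta_k(t)-\xi|)^2}\le\frac C{|k|},\qquad\int_0^\infty|\varphi(\eta_k(t)-\xi)|^2dt\le C\|\varphi\|_{H^2(\mathbb R^3)}^2. \tag{3.4}$$

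*Proof.* The function $P^T-A$ has a bounded primitive, and $\int_0^\infty|\dot Q|\,dt\lesssim\nu$. Integration by parts gives

$$\int_s^tR^T=\Big(\int_s^tQ^T\Big)A+O(1). \tag{3.5}$$

Since $Q=I+O(\nu)$, this implies (3.3).

We claim that $\{t:|\eta_k(t)-\xi|\le r\}$ has measure at most $Cr/|k|$. By (3.3), its diameter is at most $C(1+r/|k|)$, which settles the case $r\ge|k|$. Otherwise, as $\dot R$ is bounded, the set is covered by a bounded number of intervals on which $R$ varies by at most $1/2$. On each of them, the component of $\eta_k$ in a fixed direction increases at a rate of at least $|k|/2$. This proves the claim.

The first bound in (3.4) follows by summing over dyadic $r$. For the second, we decompose $\mathbb R^3$ into unit cubes and use the embedding $H^2\subset L^\infty$ on each cube. ∎

The mode $l$ at time $s$ produces an echo in the mode $k$ at time $t$ if $\eta_l(s)$ is close to $\eta_k(t)$. The amplification of this echo is proportional to $s/|k|^2$. The next lemma bounds this ratio.

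**Lemma 3.3 (Non-resonance).** *Let $0<\nu\le\nu_0$, $k\ne0$, $l\ne k$ and $0\le s\le t$. With $L=1+|k-l|+|\eta_k(t)-\eta_l(s)|$, we have*

$$\nu^2s\le C|k|^2L^8 .$$

*Proof.* Let $u(t)=\sqrt{1+t}$. Since $\chi-1$ has a bounded primitive, $\theta=\theta(\infty)-2\nu/u+O(\nu u^{-3})$. Expanding $Q^T$ in (3.5), we obtain

$$Q(\infty)\int_s^tR^T=(t-s)A+4\kappa\nu\big(u(t)-u(s)\big)[b]A+O\Big(1+\nu^2\log\frac{1+t}{1+s}\Big). \tag{3.6}$$

Put $m=l-k$ and $Y=\nu\sqrt s$. We assume that $Y>C_*|k|L^4$ for a large constant $C_*$ and derive a contradiction. The implicit constants below do not depend on $C_*$. Note that $s\ge Y^2\ge|k|^2$.

We have

$$\eta_k(t)-\eta_k(s)=\eta_m(s)+O(L),$$

so (3.3) yields $|k|(t-s)\lesssim Ls$. We apply (3.6) to both sides of this identity. The logarithmic errors satisfy

$$\nu^2|k|\log\frac{1+t}{1+s}\lesssim L,\qquad\nu^2|m|\log(1+s)\lesssim L\nu^2s^{1/4}\le L\sqrt Y .$$

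With $k'=Ak$ and $m'=Am$, we arrive at

$$(t-s)k'-sm'+4\kappa\nu[b]\Big(\big(u(t)-u(s)\big)k'-u(s)m'\Big)=O\big(|k|+L\sqrt Y\big)=O\Big(\frac{Y}{\sqrt{C_*}\,L}\Big). \tag{3.7}$$

We first show that $k$ and $m$ are parallel. The vector to which $[b]$ is applied is $O(L\sqrt s)$, and hence $(t-s)k'-sm'=O(LY)$. Taking the cross product with $k'$ gives

$$s\,|k\times m|\lesssim s\,|k'\times m'|\lesssim|k|LY\le s/C_* .$$

As $k\times m$ is an integer vector, it vanishes for large $C_*$.

Thus $k=\lambda m$ with $\lambda\in\mathbb R$, and the left-hand side of (3.7) is the orthogonal sum

$$\big(\lambda(t-s)-s\big)m'+4\kappa\nu\big(\lambda(u(t)-u(s))-u(s)\big)\,m'\times b .$$

For large $C_*$, the bound on the first summand gives $|\lambda(t-s)-s|\le s/2$. Therefore,

$$\lambda\big(u(t)-u(s)\big)=\frac{\lambda(t-s)}{u(t)+u(s)}\le\frac34\,u(s).$$

The second summand then has length at least $|\kappa|\nu u(s)c_0/L\ge|\kappa|c_0Y/L$. This contradicts (3.7) for large $C_*$. ∎

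### 3.3. The equation for the charge density

We introduce the profiles

$$g^\alpha(t,x,w)=f^\alpha\big(t,x+\gamma^\alpha(t)w,R^\alpha(t)w\big)-\mu^\alpha(w).$$

Then $g(0)=\mathring f-\mu$, and $\rho_k(t)=\sum_\alpha e_\alpha\hat g_k^\alpha(t,\eta_k^\alpha(t))$ for $k\ne0$. For each species, (1.1) becomes

$$\partial_tg+\kappa F\cdot(\partial_w-\gamma^T\partial_x)(g+\mu)=0, \tag{3.8}$$

where

$$F=\sum_{l\ne0}F_{(l)}\,e^{il\cdot(x+\gamma w)},\qquad F_{(l)}(t,w)=-i|l|^{-2}\rho_l\,\dot\eta_l+w\times R^TB_l .$$

Since $(\partial_w-\gamma^T\partial_x)\cdot F=0$, the equation can be written in divergence form. Taking Fourier transforms and integrating in time, we get

$$\rho_k+\mathcal K_k\rho_k=\sum_\alpha e_\alpha\hat g^\alpha_k(0,\eta^\alpha_k(t))-\sum_\alpha e_\alpha\kappa_\alpha\mathcal N_k^\alpha . \tag{3.9}$$

With $\Delta_k=\eta_k(t)-\eta_k(s)$, the nonlinear term is

$$\mathcal N_k(t)=i\sum_{l\ne0}\int_0^t\Delta_k\cdot\big(F_{(l)}g_{k-l}\big)^{\wedge}\big(s,\eta_k(t)-\eta_l(s)\big)\,ds .$$

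The linear operator is $\mathcal K_kr=\mathcal K_k^Er+\mathcal K_k^BB_k$, where $B_k$ is given by (3.2) with $r$ in place of $\rho_k$, and

$$\mathcal K_k^Er(t)=\frac1{|k|^2}\sum_\alpha\int_0^t\dot\eta_k^\alpha(s)\cdot\Psi^\alpha(\Delta^\alpha_k)\,r(s)\,ds,$$

$$\mathcal K_k^B\beta(t)=\sum_\alpha e_\alpha\kappa_\alpha\int_0^t\Big(\big(w\times R^\alpha(s)^T\beta(s)\big)\cdot\partial_w\mu^\alpha\Big)^{\wedge}(\Delta_k^\alpha)\,ds .$$

We call the control law *linearly stable* if every $\mathcal K_k$, $k\neq0$, is stable for $\nu=0$.

**Lemma 3.4 (Weighted linear estimate).** *Let the law be linearly stable. After decreasing $\nu_0$, we have*

$$\|(1+t)^jr\|_{L^2(0,T)}\le C_j\|(1+t)^j(r+\mathcal K_kr)\|_{L^2(0,T)}$$

*for all integers $j\ge0$, uniformly in $k\ne0$, $T>0$ and $0\le\nu\le\nu_0$.*

*Proof.* By (3.4) and Schur's test, $\|\mathcal K_k^E\|\lesssim|k|^{-2}$. This proves the case $j=0$ for all but finitely many $k$. For the remaining $k$, we have $R=P+O(\nu)$, so $\Delta_k$ differs from its value at $\nu=0$ by $O(\nu(t-s))$. By (3.3), the kernel of $\mathcal K_k$ then changes by $O(\nu\langle t-s\rangle^{-2})$, and stability persists for small $\nu$.

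Again by (3.3), the kernel of $\mathcal K_k$ is $O(\langle t-s\rangle^{-n})$ for every $n$, uniformly in $k$. Moreover,

$$(1+t)^j-(1+s)^j\lesssim\langle t-s\rangle^j(1+s)^{j-1}.$$

Hence the commutator of $\mathcal K_k$ with $(1+t)^j$, applied to $r$, has norm at most $C\|(1+t)^{j-1}r\|_{L^2(0,T)}$. The claim follows by induction on $j$. ∎

### 3.4. Nonlinear Landau damping

**Theorem 3.5 (Linear stability implies nonlinear damping).** *For every admissible, linearly stable control law there exist $\nu_0,c,C>0$ with the following property. If $0<\nu\le\nu_0$ and*

$$\varepsilon:=\|\mathring f-\mu\|_{N,4}\le c\,\nu^2,$$

*then the system (1.1), (3.1), (3.2) has a unique global classical solution with $\|g\|_{N,1}$ locally bounded. There is $g_\infty$ such that for all $t\ge0$ and $k\ne0$,*

$$\|g(t)\|_{N-3,3}\le C\varepsilon,\qquad|\rho_k(t)|\le\frac{C\varepsilon}{(|k|(1+t))^{N-3}},\qquad\|g(t)-g_\infty\|_{N-4,2}\le\frac{C\varepsilon}{(1+t)^{3/2}}. \tag{3.10}$$

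*In particular, $\|E_f(t)\|_{L^\infty}\le C\varepsilon(1+t)^{3-N}$.*

*Proof.* On each interval $[j\tau,(j+1)\tau]$, the field $B$ is a smooth function determined by the past. The standard iteration in Sobolev spaces, with a decreasing weight exponent as in Step 1, gives a unique maximal solution on an interval $[0,T_*)$. On compact subintervals, $\|g\|_{N,a}$ is bounded for some $a>0$. If $T_*<\infty$, then $\|g\|_{N,1}$ is unbounded.

For $T<T_*$, we define

$$y_k=|\rho_k|+|B_k|,\qquad W_k(t)=|k|(1+t),\qquad d^2=\sum_{k\ne0}W_k^{2(N-1)}y_k^2,\qquad D=\|d\|_{L^2(0,T)} .$$

We assume $\varepsilon\le1$ and $C_1D\le1$, where $C_1\ge1$ is fixed in Step 1.

*Step 1: Estimates for the profile.* Equation (3.8) reads $\partial_tg+U\cdot\partial_{x,w}(g+\mu)=0$ with the divergence-free field $U=\kappa(-\gamma F,F)$. Since $|F_{(l)}|\lesssim\langle w\rangle y_l/|l|$, the Cauchy–Schwarz inequality and Parseval's identity give

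$$|\partial^\iota U|\lesssim\langle w\rangle(1+t)^{|\iota|+2-N}d(t)\quad\text{for }|\iota|\le N-3, \tag{3.11}$$

$$\|\partial^\iota U(t,\cdot,w)\|_{L^2_x}\lesssim\langle w\rangle(1+t)^2d(t)\quad\text{for }|\iota|\le N. \tag{3.12}$$

Let $\vartheta(t)=C_1\int_0^td(s)(1+s)^{-1}ds$, so that $\vartheta\le1$. We differentiate $\|g\|^2_{N-3,4-\vartheta}$ and $\|g\|^2_{N,2-\vartheta}$ in time. As (3.8) is linear for given fields, this is justified by smoothing and by cutting off $g(0)$ and $\mu$ at large $|w|$.

The time derivative of the weight contributes

$$-\frac{2C_1d}{1+t}\sum_\iota\iint\langle w\rangle e^{2a\langle w\rangle}|\partial^\iota g|^2,$$

where $a$ is the current exponent. Fix $C_1$ large. By (3.11), this term absorbs the transport term, after an integration by parts, and all commutator terms with at most $N-3$ derivatives on $U$. The other commutator terms occur only at order $N$ and carry at most three derivatives on $g$. We bound them by (3.12) and $H^2_x\subset L^\infty_x$. The terms containing $\mu$ are bounded by (3.11) at order $N-3$ and by (3.12) at order $N$. We obtain

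$$\frac{\mathrm d}{\mathrm dt}\|g\|_{N-3,4-\vartheta}\lesssim\frac{d}{1+t},\qquad\frac{\mathrm d}{\mathrm dt}\|g\|_{N,2-\vartheta}\lesssim(1+t)^2d\,\big(1+\|g\|_{5,3}\big).$$

Hence, for $t\le T$,

$$\|g(t)\|_{N-3,3}\lesssim\varepsilon+D,\qquad\|g(t)\|_{N,1}\lesssim(\varepsilon+D)(1+t)^{5/2}. \tag{3.13}$$

*Step 2: Splitting the density equation.* Let $\|\cdot\|_*$ be the norm of $L^2(0,T;\ell^2_k)$. By Lemma 3.4 and (3.2), $D$ is bounded by a constant times the $\|\cdot\|_*$-norm of the right-hand side of (3.9) multiplied by $W_k^{N-1}$. By (3.3), $W_k(t)\lesssim|k|+|\eta_k(t)|$. The second bound in (3.4) thus shows that the initial data contribute at most $C\varepsilon$.

For the nonlinear term, we write

$$m=k-l,\qquad\zeta=\eta_k(t)-\eta_l(s),\qquad L=1+|m|+|\zeta|,\qquad\Gamma=|\hat g_m(s,\zeta)|+|\widehat{wg_m}(s,\zeta)|.$$

Then $W_k(t)\lesssim W_l(s)+L$ and $|\Delta_k|\le|\zeta|+|m|s$. Consequently, $W_k^{N-1}|\mathcal N_k|\lesssim\mathcal T_k+\mathcal R_k$ with

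$$\mathcal T_k(t)=\sum_{l\neq0}\int_0^t(1+s)\,y_l(s)\,L^N\Gamma\,ds,\qquad\mathcal R_k(t)=\sum_{l\neq0}\int_0^t\frac{|\Delta_k|\,\Gamma}{|l|}\,W_l(s)^{N-1}y_l(s)\,ds .$$

*Step 3: The term $\mathcal T$.* For fixed $l$ and $s$, (3.4) gives $\|L^N\Gamma\|_*\lesssim\|g(s)\|_{N,1}$. Moreover, $\sum_ly_l(s)\lesssim(1+s)^{1-N}d(s)$. Minkowski's inequality and (3.13) yield

$$\|\mathcal T\|_*\lesssim(\varepsilon+D)\int_0^T(1+s)^{9/2-N}d(s)\,ds\lesssim(\varepsilon+D)D .$$

*Step 4: The term $\mathcal R$.* We have $|\Delta_k|\lesssim\nu^{-2}|k|^2L^9$. For $m\ne0$ this follows from Lemma 3.3, and for $m=0$ it is trivial. By (3.13) and $N\ge20$, we have $\Gamma\lesssim(\varepsilon+D)L^{-17}$. Using $|k|\le|l|L$ twice, we infer

$$\frac{|\Delta_k|\,\Gamma}{|l|}\lesssim\frac{\varepsilon+D}{\nu^2}\,\frac{|k|}{L^7}\le\frac{\varepsilon+D}{\nu^2}\,\frac{\min(|k|,|l|)}{(1+|m|)^4(1+|\zeta|)^2}.$$

By (3.4), the last fraction has uniformly bounded integrals with respect to both $\sum_l\int ds$ and $\sum_k\int dt$. Schur's test gives $\|\mathcal R\|_*\lesssim\nu^{-2}(\varepsilon+D)D$.

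*Step 5: Conclusion.* We have shown that

$$D\le C_2\varepsilon+C_2\nu^{-2}(\varepsilon+D)D$$

whenever $C_1D\le1$. The quantity $D$ is continuous in $T$ and vanishes at $T=0$. If $c$ is small, it follows that $D\le2C_2\varepsilon$ for all $T<T_*$. Then (3.13) gives $T_*=\infty$ and the first estimate in (3.10). The second follows from the first, the formula for $\rho_k$, and $W_k\lesssim|k|+|\eta_k|$. Finally, (3.11) yields $\|\partial_tg\|_{N-4,2}\lesssim(1+t)^{-2}d(t)$, which implies the third. ∎

## 4. Construction of stabilizing controls

It remains to find admissible laws that are linearly stable. All operators in this section are taken at $\nu=0$, so that $R^\alpha=P^\alpha$.

### 4.1. Magnetic pulses

Fix $k\ne0$ and let $q=|k|^{-2}$. For a tuple $\varphi=(\varphi^\alpha(w))$, put $\rho(\varphi)=\sum_\alpha e_\alpha\int\varphi^\alpha dw$. Let $\mathbf 1_\alpha\psi$ denote the tuple whose $\alpha$-th component is $\psi$ and whose other components vanish. For $n\in\mathbb R^3$ we define

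$$\Lambda^\alpha(n)\varphi=\mathbf 1_\alpha\big((n\cdot w)\varphi^\alpha-q\kappa_\alpha\rho(\varphi)\,n\cdot\partial_w\mu^\alpha\big).$$

A *$\delta$-pulse* is a pair $B_{\rm p}\in C_c^\infty((0,t_0);\mathbb R^3)$, $\beta\in C_c^\infty((0,t_0);\mathbb C^3)$ with

$$t_0\le\delta,\qquad\|B_{\rm p}\|_{C^1}\le\delta,\qquad k\cdot\beta=0,\qquad P^\alpha(t_0)=I\ \text{ for all }\alpha .$$

The size of $\beta$ is not restricted, because in (3.2) it is multiplied by the perturbation. The *output* of the pulse is $h(t_0)$, where $h$ solves the linearized equation for the mode $k$ in the rotating frame,

$$\partial_th=-i\sum_\alpha\Lambda^\alpha\big((P^\alpha)^Tk\big)h-\sum_\alpha\mathbf 1_\alpha\,\kappa_\alpha\big(w\times(P^\alpha)^T\beta\big)\cdot\partial_w\mu^\alpha,\qquad h(0)=0. \tag{4.1}$$

We work in $X=W^{2,1}(\mathbb R^3;\mathbb C^S)$, so that $|\hat\varphi(\xi)|\lesssim\langle\xi\rangle^{-2}\|\varphi\|_X$.

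**Proposition 4.1 (A magnetic pulse can imitate an electric force).** *Suppose that some $\mu^\alpha$ is not radial. Then, for every $\delta>0$, there is a $\delta$-pulse whose output $V$ satisfies*

$$\Big\|V+iq\sum_\alpha\mathbf 1_\alpha\,\kappa_\alpha\,k\cdot\partial_w\mu^\alpha\Big\|_X\le\delta .$$

*Proof.* Let $\mathcal S$ be the set of Schwartz tuples $\varphi$ such that, for every $\delta>0$, some $\delta$-pulse has an output within distance $\delta$ of $\varphi$ in $X$.

*Step 1: $\mathcal S$ is a linear space.* The homogeneous part of (4.1) is a bounded perturbation of a multiplication by imaginary linear functions. Its propagator is therefore bounded on $X$ for times at most $1$, uniformly in $P^\alpha$. By Duhamel's formula on Schwartz tuples and by density, it converges strongly to the identity as the elapsed time tends to zero, again uniformly in $P^\alpha$.

Scaling $\beta$ scales the output. Running two short pulses one after the other approximately adds their targets. Hence $\mathcal S$ is a complex linear space. Choosing $B_{\rm p}=0$ and $\beta$ proportional to an approximate identity, we also see that

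$$\psi_e:=\sum_\alpha\mathbf 1_\alpha\,\kappa_\alpha(w\times e)\cdot\partial_w\mu^\alpha\in\mathcal S\quad\text{for all }e\in\mathbb R^3\text{ with }e\perp k .$$

*Step 2: $\mathcal S$ is invariant under every $\Lambda^\alpha(n)$.* Fix a unit vector $e\perp k$ and a non-zero function $0\le\phi\in C_c^\infty(0,1)$. For small $\sigma>0$, let

$$B_{\rm p}(t)=\sigma^2\phi'(t/\sigma)\,e,\qquad\beta=0,\qquad0\le t\le\sigma .$$

This is an $O(\sigma)$-pulse with $P^\alpha(t)=\exp(\kappa_\alpha\sigma^3\phi(t/\sigma)[e])$. The generator in (4.1) equals

$$-i\sum_{p\ge0}\frac{\sigma^{3p}\phi(t/\sigma)^p}{p!}\Lambda_p,\qquad\Lambda_p=\sum_\alpha\kappa_\alpha^p\,\Lambda^\alpha\big((-[e])^pk\big).$$

Let $\mathcal U_\sigma$ be the propagator over $[0,\sigma]$, and let $\varphi\in\mathcal S$. The Dyson series yields an asymptotic expansion $\mathcal U_\sigma\varphi\sim\sum_r\sigma^r\varphi_r$ in $X$ with $\varphi_0=\varphi$. Indeed, its truncations are Schwartz tuples that solve the equation up to arbitrarily high powers of $\sigma$, and the propagator is bounded. Each $\varphi_r$ is a linear combination of products $\Lambda_{p_1}\cdots\Lambda_{p_j}\varphi$ with $j+3(p_1+\dots+p_j)=r$.

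All $\varphi_r$ belong to $\mathcal S$. To see this, assume it for $\varphi_0,\dots,\varphi_{r-1}$. We run successively a pulse with target $\sigma^{-r}\varphi$, the above pulse, and a pulse with target $-\sum_{j<r}\sigma^{j-r}\varphi_j$. If the first and the last are sufficiently short and accurate, depending on $\sigma$, the result is an $O(\sigma)$-pulse with output $\varphi_r+O(\sigma)$. Hence $\varphi_r\in\mathcal S$.

Now $\varphi_{3p+1}$ is a non-zero multiple of $\Lambda_p\varphi$ plus products that involve only $\Lambda_0,\dots,\Lambda_{p-1}$. By induction on $p$, the space $\mathcal S$ is invariant under all $\Lambda_p$. We have

$$\Lambda_{2j}=(-1)^j\sum_\alpha\kappa_\alpha^{2j}\Lambda^\alpha(k),\qquad\Lambda_{2j+1}=(-1)^j\sum_\alpha\kappa_\alpha^{2j+1}\Lambda^\alpha(e\times k).$$

The numbers $\kappa_\alpha^2$ are distinct and non-zero. Inverting a Vandermonde matrix, we obtain invariance under each $\Lambda^\alpha(k)$ and $\Lambda^\alpha(e\times k)$, and thus under every $\Lambda^\alpha(n)$.

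*Step 3: Generating the gradients.* The rotations about axes orthogonal to $k$ generate $SO(3)$. Since some $\mu^\alpha$ is not radial, $\psi_e\ne0$ for some $e\perp k$. By exponential decay, $\psi_e$ has a non-zero moment. We choose a species $\alpha$ and a monomial $w_{i_1}\cdots w_{i_j}$ with

$$\int w_{i_1}\cdots w_{i_j}\,\psi_e^\alpha\,dw\ne0$$

such that $j$ is as small as possible. Each component of $\psi_e$ has integral zero, so $j\ge1$.

We apply to $\psi_e$ the operators $\Lambda^\alpha$ of the coordinate directions $i_2,\dots,i_j$. By minimality of $j$, the functional $\rho$ vanishes on all tuples that occur, so each operator acts on the $\alpha$-th component by multiplication. We obtain a real $\varphi\in\mathcal S$ with

$$\rho(\varphi)=0,\qquad\mathfrak j:=\int w\,\varphi^\alpha\,dw\ne0 .$$

For any such $\varphi$ and any $n\perp\mathfrak j$, a direct computation gives

$$\big(\Lambda^\alpha(n)\Lambda^\alpha(\mathfrak j)-\Lambda^\alpha(\mathfrak j)\Lambda^\alpha(n)\big)\varphi=-q\,e_\alpha\kappa_\alpha|\mathfrak j|^2\,\mathbf 1_\alpha\,n\cdot\partial_w\mu^\alpha .$$

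Thus $\mathbf 1_\alpha\,n\cdot\partial_w\mu^\alpha\in\mathcal S$ for $n\perp\mathfrak j$. This tuple again satisfies $\rho=0$, and its first moment is $-n\int\mu^\alpha dw$. Repeating the computation with it, we also obtain the direction $\mathfrak j$. Hence $\mathbf 1_\alpha\,k\cdot\partial_w\mu^\alpha\in\mathcal S$.

Applying $\Lambda^\alpha(k)$ gives $\mathbf 1_\alpha(k\cdot w)\,k\cdot\partial_w\mu^\alpha\in\mathcal S$, and $\rho$ does not vanish on this tuple. For $\alpha'\ne\alpha$, the operator $\Lambda^{\alpha'}(k)$ maps it to a non-zero multiple of $\mathbf 1_{\alpha'}\,k\cdot\partial_w\mu^{\alpha'}$. Since $\mathcal S$ is linear, the proof is complete. ∎

### 4.2. Stabilization by weak fields

We can now prove our main result.

**Theorem 4.2 (Stabilization by an arbitrarily weak magnetic field).** *Let Assumption 2.1 hold. Suppose that some $\mu^\alpha$ is not radial or that $\mu$ is Penrose stable. This is the case whenever at least one $\mu^\alpha$ is positive everywhere.*

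*Then, for every $\delta>0$, there exist a control law and numbers $\nu,\varepsilon_0>0$ with the following property. For all initial data with $\varepsilon=\|\mathring f-\mu\|_{N,4}\le\varepsilon_0$, the solution of (1.1), (3.1), (3.2) is global, obeys the damping estimates (3.10), and satisfies*

$$\|B\|_{W^{1,\infty}((0,\infty)\times\mathbb T^3)}+\sup_{t\ge0}\|f(t)-\mu\|_{L^\infty}\le\delta. \tag{4.2}$$

*Proof.* If all $\mu^\alpha$ are radial and one is positive, then $\mu$ is Penrose stable by Lemma 2.2. This justifies the assertion on positive equilibria.

*The Penrose stable case.* We take $B_{\rm p}=0$, $\chi=1$, $\beta_k=0$, and $b$ as in Definition 3.1 with $A_\alpha=I$. Then $\mathcal K_k$ is the convolution with $t\,\hat{\bar\mu}(tk)$, which is stable by the Paley–Wiener theorem.

*The non-radial case: definition of the law.* As long as $|P^\alpha-I|\le1/2$, we have $|\Delta_k^\alpha|\ge|k|(t-s)/2$. Then $\|\mathcal K_k^E\|\le C|k|^{-2}$ with $C$ independent of the law. We fix $K$ such that this norm is at most $1/2$ for $|k|>K$, and put $\beta_k=0$ for these modes.

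Let $\tau$ be small. To each pair $\pm k$ with $0<|k|\le K$ we assign a pulse for the mode $k$ from Proposition 4.1, with parameter at most $\tau$. We choose these pulses so short that they fit into disjoint intervals $(t_k',t_k)\subset(0,\tau^2)$. This defines $\beta_k$, $\beta_{-k}=\overline{\beta_k}$ and, by periodic repetition, $B_{\rm p}$.

The matrices $P^\alpha$ are periodic, equal $I$ outside the pulses, and satisfy $|P^\alpha-I|\lesssim\tau^3$. In particular, the $A_\alpha$ are invertible. We take $\chi$ vanishing on $[0,\tau^2]$ and $b$ as in Definition 3.1. The law is then admissible.

*The non-radial case: linear stability.* The kernels of $\mathcal K_k$ and $\mathcal K_{-k}$ are complex conjugates, so we fix the mode $k$ for which a pulse was chosen. Let $h$ be the solution of (4.1) on $(t_k',t_k)$, and let $V=h(t_k)$. Put $r_*=\rho(h)$ on this interval and $r_*=0$ elsewhere. Duhamel's formula for $e^{i\eta_k^\alpha\cdot w}h^\alpha$ gives

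$$r_*+\mathcal K_k^Er_*+\mathcal K_k^B\beta_k=-Z,\qquad Z(t)=1_{\{t>t_k\}}\sum_\alpha e_\alpha\hat V^\alpha\big(\eta_k^\alpha(t)-\eta_k^\alpha(t_k)\big). \tag{4.3}$$

By the choice of the pulse,

$$|e_\alpha\hat V^\alpha(\xi)-q\,k\cdot\Psi^\alpha(\xi)|\lesssim\tau\langle\xi\rangle^{-2}. \tag{4.4}$$

Here and in the kernel bounds below, the constants are independent of $\tau$ and of the pulses.

Given $r\in L^2(0,T)$, we set

$$c_j=\int_{I_j}r\,ds,\qquad\tilde r=r-\sum_{j\ge1}c_j\,r_*(\cdot-j\tau),$$

where only indices with $j\tau<T$ contribute. Since $\tilde r=r$ on every $I_j$, we also have $c_j=\int_{I_j}\tilde r\,ds$. Periodicity and (4.3) yield

$$r+\mathcal K_kr=\tilde r+\mathcal K_k^E\tilde r-\sum_{j\ge1}c_jZ(\cdot-j\tau)=:\tilde r+\tilde{\mathcal K}\tilde r .$$

We bound the kernel of $\tilde{\mathcal K}$ in three regions.

- Let $s\in I_j$ and $t>j\tau+t_k$. Then $\dot\eta^\alpha_k(s)=k$ and $|\eta^\alpha_k(s)-\eta^\alpha_k(j\tau+t_k)|\le2K\tau$. By (4.4), the two contributions cancel up to $O(\tau\langle t-s\rangle^{-2})$.
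- Let $s\in I_j$ and $s\le t\le j\tau+t_k$. Then $t-s\le2\tau$, and the kernel is $O(\tau)$ because $\Psi^\alpha(0)=0$.
- Let $s$ belong to no $I_j$. Then the kernel is $O(\langle t-s\rangle^{-2})$, and such $s$ fill only the fraction $\tau$ of each period.

The integrals with respect to $s$ are therefore $O(\tau)$, and those with respect to $t$ are $O(1)$. Schur's test gives $\|\tilde{\mathcal K}\|\lesssim\sqrt\tau$, so that $\|\tilde{\mathcal K}\|\le1/2$ for small $\tau$. With a constant $C'$ depending on the pulse but not on $T$, we conclude that

$$\|r\|_{L^2(0,T)}\le C'\|\tilde r\|_{L^2(0,T)}\le2C'\|r+\mathcal K_kr\|_{L^2(0,T)} .$$

Thus the law is linearly stable.

*Conclusion.* In both cases, Theorem 3.5 applies. By (3.1), (3.2), (3.10) and the definition of $g$, the left-hand side of (4.2) is at most $C\tau+C'(\nu+\varepsilon)$, where only $C'$ depends on the law. We choose first $\tau$, then $\nu$, and finally $\varepsilon_0\le c\nu^2$ sufficiently small. ∎

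**Remark 4.3.** (a) Theorem 4.2 cannot be obtained by linearizing at $(\mu,B)=(\mu,0)$. Suppose that all $\mu^\alpha$ are invariant under rotations about a lattice vector $k$, as for two streams along $k$. Then $(v\times B_k)\cdot\partial_v\mu^\alpha$ has integral zero over every plane $k\cdot v=\text{const}$. In the linearized system, $\rho_k$ is therefore independent of $B$, and a growing mode at $k$ cannot be removed. The periodic field $B_{\rm p}$ breaks this symmetry.

(b) The result is local, and the limit $g_\infty$ is in general not zero. Our argument gives no useful lower bound on $\varepsilon_0$ in the unstable case, and we have not optimized $N$.

(c) Under Assumption 2.1, the only equilibria not covered are those for which all $\mu^\alpha$ are radial, have a common zero, and violate the Penrose condition.

### 4.3. Stabilization without feedback

Many unstable equilibria have a stable direction. By Lemma 2.2, this holds for all finite sums of Maxwellian beams whose drift velocities lie in a common plane, and hence for the two-stream and bump-on-tail equilibria. For these, no measurement is needed. We use that an alternating field averages the transverse motion to a Bessel factor, an effect known from atomic physics [13].

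**Theorem 4.4 (Stabilization by a uniform alternating field).** *Let Assumption 2.1 hold, and let $\mu$ be stable in some direction. Then there exist a unit vector $b$ and $z>0$ such that, for every sufficiently large $\omega$, the conclusions of Theorem 3.5 hold for the field*

$$B(t)=\big(z\omega\cos\omega t+\nu(1+t)^{-3/2}\big)\,b .$$

*In particular, $E_f$ decays and $f^\alpha$ stays close to the rotating equilibrium $\mu^\alpha(R^\alpha(t)^Tv)$.*

*Proof.* We take $\tau=2\pi/\omega$, $\chi=1$ and $\beta_k=0$. Then $P^\alpha=\exp(\kappa_\alpha z\sin(\omega t)[b])$ and

$$A_\alpha=bb^T+J_0(\kappa_\alpha z)(I-bb^T),$$

where $J_0$ is the Bessel function. Consider the averaged kernels

$$G_k(t)=|k|^{-2}\sum_\alpha A_\alpha k\cdot\Psi^\alpha(tA_\alpha k).$$

By scaling in $t$, we have $\|G_k\|_{L^1}\le C|k|^{-2}\le1/2$ for $|k|>K_0$, where $K_0$ does not depend on $b$ or $z$.

We choose a stable direction $b$ with $b\cdot k\ne0$ for $0<|k|\le K_0$ and $|b\times m|\ge c/|m|$ for all $m\ne0$. This is possible because the stable directions form a non-empty open set. For $0<|k|\le K_0$ and $z\to\infty$, the kernel $G_k$ converges in $L^1$ to

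$$|k|^{-2}(b\cdot k)^2\,t\,\hat{\bar\mu}\big(t(b\cdot k)b\big).$$

The Laplace transform of this limit stays away from $-1$, since $\mu$ is stable in the direction $b$ and, by conjugation, in the direction $-b$. We can thus fix a large $z$ such that all $J_0(\kappa_\alpha z)$ are non-zero and all $1+G_k*$ are invertible as in the Paley–Wiener theorem. As $b\times A_\alpha m=J_0(\kappa_\alpha z)\,b\times m$, the law is admissible.

We have $\eta_k^\alpha(t)=tA_\alpha k+O(|k|/\omega)$. Hence $|\Delta_k^\alpha|\ge c|k|(t-s-C)$ with constants independent of $\omega\ge1$. Schur's test gives $\|\mathcal K_k\|\le C/|k|\le1/2$ for $|k|>K_1$, where $K_1$ does not depend on $\omega$.

Now fix $k$ with $0<|k|\le K_1$, and write $\dot\eta_k^\alpha(s)=A_\alpha k+p_\alpha(\omega s)$. The functions $p_\alpha$ are smooth and $2\pi$-periodic with mean zero. Replacing $\Delta_k^\alpha$ by $(t-s)A_\alpha k$, we obtain

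$$1+\mathcal K_k=(1+G_k*)(1+\mathcal M)+O(1/\omega)$$

in operator norm. Here $\mathcal M$ is a finite sum of operators $r\mapsto H*(p(\omega\,\cdot)\,r)$, where $p$ is a component of some $p_\alpha$ and $H\in L^1(0,\infty)$ does not depend on $\omega$. Let $p_j$ denote the Fourier coefficients of $p$. By Plancherel's theorem, each term of $\mathcal M^2$ has norm at most

$$C\sum_{j\ne0}|p_j|\,\sup_{\xi\in\mathbb R}|\hat H_1(\xi)\hat H_2(\xi-j\omega)| .$$

This tends to zero as $\omega\to\infty$ by the Riemann–Lebesgue lemma. For large $\omega$, the operator $1+\mathcal M$ therefore has the causal inverse $(1-\mathcal M)(1-\mathcal M^2)^{-1}$, which is bounded uniformly in $\omega$. Thus $\mathcal K_k$ is stable, and Theorem 3.5 completes the proof. ∎

## References

[1] G. Albi, G. Dimarco, F. Ferrarese, and L. Pareschi, *Full-horizon magnetic control of the Vlasov–Poisson system for plasma confinement*, arXiv:2610.26110.

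[2] J. Bartsch, P. Knopf, S. Scheurer, and J. Weber, *Controlling a Vlasov–Poisson plasma by a Particle-In-Cell method based on a Monte Carlo framework*, arXiv:2304.02083.

[3] J. Bedrossian, *Suppression of plasma echoes and Landau damping in Sobolev spaces by weak collisions in a Vlasov–Fokker–Planck equation*, Ann. PDE, 3 (2017).

[4] J. Bedrossian, *Nonlinear echoes and Landau damping with insufficient regularity*, Tunis. J. Math., 3 (2021).

[5] J. Bedrossian, N. Masmoudi, and C. Mouhot, *Landau damping: paraproducts and Gevrey regularity*, Ann. PDE, 2 (2016).

[6] J. Bedrossian, N. Masmoudi, and C. Mouhot, *Landau damping in finite regularity for unconfined systems with screened interactions*, Comm. Pure Appl. Math., 71 (2018).

[7] J.-M. Coron, *Global asymptotic stabilization for controllable systems without drift*, Math. Control Signals Systems, 5 (1992).

[8] L. Einkemmer, Q. Li, C. Mouhot, and Y. Yue, *Control of instability in a Vlasov–Poisson system through an external electric field*, J. Comput. Phys. (2025).

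[9] L. Einkemmer, Q. Li, L. Wang, and Y. Yang, *Suppressing instability in a Vlasov–Poisson system by an external electric field through constrained optimization*, arXiv:2305.17994.

[10] E. Faou and F. Rousset, *Landau damping in Sobolev spaces for the Vlasov-HMF model*, Arch. Ration. Mech. Anal., 219 (2016).

[11] O. Glass and D. Han-Kwan, *On the controllability of the Vlasov–Poisson system in the presence of external force fields*, J. Differential Equations, 252 (2012).

[12] Y. Guo and W. A. Strauss, *Nonlinear instability of double-humped equilibria*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 12 (1995).

[13] S. Haroche, C. Cohen-Tannoudji, C. Audoin, and J. P. Schermann, *Modified Zeeman hyperfine spectra observed in H¹ and Rb⁸⁷ ground states interacting with a nonresonant rf field*, Phys. Rev. Lett., 24 (1970).

[14] V. Jurdjevic and I. Kupka, *Control systems subordinated to a group action: accessibility*, J. Differential Equations, 39 (1981).

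[15] P. Knopf, *Optimal control of a Vlasov–Poisson plasma by an external magnetic field*, Calc. Var. Partial Differential Equations, 57 (2018).

[16] P. Knopf and J. Weber, *Optimal control of a Vlasov–Poisson plasma by fixed magnetic field coils*, Appl. Math. Optim., 81 (2020).

[17] J. Lu and L. Wang, *Structure-informed electromagnetic feedback control of the Vlasov–Maxwell system with delayed observations*, arXiv:2611.11787.

[18] J. Lu, L. Wang, and J. Calder, *Dynamical feedback control with operator learning for the Vlasov–Poisson system*, arXiv:2509.23063.

[19] Y. Luo, *Infinitely many plasma echo cascades and Sobolev norm divergence at the Gevrey-3 threshold*, arXiv:2611.25540.

[20] C. Mouhot and C. Villani, *On Landau damping*, Acta Math., 207 (2011).

[21] O. Penrose, *Electrostatic instabilities of a uniform non-Maxwellian plasma*, Phys. Fluids, 3 (1960).

[22] J. Yoo and J. Hu, *Stabilization of kinetic plasma instabilities via instantaneous external field control*, arXiv:2611.03720.
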